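# The Cost of a Hamming Edge in Tree-Structured One-versus-All Training

Claude

*Autonomous unpublished manuscript*

**Abstract**

One-versus-all (OVA) linear classifiers can be trained along a spanning tree of the labels, with edges weighted by Hamming distance. We ask how much running time one unit of tree weight costs, and show that the answer is set by the tail of the loss. Let $N$ be the number of samples, $C$ the balancing parameter, and $N^{o(1)}$ the number of features. For a smooth loss whose curvature decays like $|z|^{-q}$, we give a deterministic algorithm that reaches any inverse-polynomial accuracy at a cost of about $(CN)^{1-1/q}$ per unit of weight. Under the Strong Exponential Time Hypothesis (SETH), this exponent is optimal. In particular, for $C=1$, multiclass training with $K$ classes has complexity $N^{1\pm o(1)}\min\{K,N^{1-1/q}\}$.

**Keywords:** One-versus-All Classification, Fine-Grained Complexity

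## 1 Introduction

OVA training solves $K$ binary problems on the same $N$ samples. Fang, Cheng, Hsieh and Friedlander [1] observed that labels at small Hamming distance give similar problems. They add a "fake" all-negative label, build a minimum spanning tree of the labels, and initialize every classifier from its parent. The weight $W$ of the tree then bounds the total number of iterations.

Each iteration, however, may read all the samples. The resulting time bound is therefore at least $NK$, even when every edge has length one. This leaves a basic question open: *if two labels differ on $h$ samples, how much time does the edge between them have to cost?*

We show that it costs
$$\min\{N,\ h\,(CN)^{1-1/q}\},$$
where $q$ is the rate at which the curvature of the loss decays. Our algorithm, OVA-Freeze, attains this cost without assuming that labels are rare or that the data are well conditioned. A reduction from Orthogonal Vectors shows that the exponent cannot be improved, whether or not an algorithm uses a tree. Table 1 lists some consequences.

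| Loss | Time per unit of $W$ | Multiclass time, worst $K$ |
|---|---|---|
| Tail index $q>2$ | $N^{1-1/q}$ | $N^{2-1/q}$ |
| Matsushita, $\frac12(\sqrt{1+z^2}-z)$ | $N^{2/3}$ | $N^{5/3}$ |
| Logistic, hinge | $N$ | $N^2$ |
| Any loss in Remark 3 | at least $N^{1/2}$ | at least $N^{3/2}$ |

Table 1: Complexity under SETH for $C=1$ and $N^{o(1)}$ features, up to factors $N^{o(1)}$.

The ordering in the table may be unexpected. Losses that vanish on easy samples are valued because a solver can skip those samples. In the worst case, though, the solver must search for the skipped samples that have stopped being easy. Under a heavy-tailed loss, every sample resists the motion of the classifier from a distance, and this limits how many margins can change substantially.

## 2 Related Work

The closest work falls into three groups. To our knowledge, none of it gives a time per unit of tree weight that is polynomially smaller than $N$ for a monotone loss at the accuracy considered here.

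**2.1 Initialization-based approaches** The fake label and the Hamming tree come from [1]. Schultheis and Babbar [2] point out that iteration counts need not reflect running time, and propose an initialization that makes many negatives easy. Their speedups are empirical. A single tall risk minimization problem can be solved to high accuracy in nearly linear time [3], but doing so for each label again costs $NK$.

**2.2 Sample-reduction approaches** Coresets for classification [4, 5] have size polynomial in the inverse accuracy, so they give no saving at high accuracy. Safe screening uses an ellipsoid around the solution to discard samples on which the loss is flat [6]. We also screen with an ellipsoid, but our losses have no flat part, and we bound the number of surviving samples. Lemma 3.2 adapts the contractive iteration for Lewis weights of Cohen and Peng [7], which was extended to Huber-type functions by Jambulapati, Lee, Liu and Sidford [8].

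**2.3 Expansions, recursion and hardness** Replacing smooth interactions by polynomials is the idea behind the fast multipole method [9], and it has been used for generalized linear models [10]. Shrinking an instance while recursing on a known sequence of updates goes back at least to Eppstein [11]. Backurs, Indyk and Schmidt [12] proved SETH lower bounds for kernel methods and neural networks. Our contributions are the stability estimate that lets these tools be combined (Lemma 3.1), the resulting exponent, and a reduction that matches it.

## 3 Proposed Method

In this section we develop the algorithm. Proofs are given in the supplementary material after the references.

**3.1 Problem Setup** The samples $x_1,\dots,x_N\in\mathbb R^D$ satisfy $\|x_i\|\le1$. For a label vector $y\in\{-1,+1\}^N$, let
$$f(y,w)=\tfrac12\|w\|^2+C\sum_{i=1}^N l(y_i x_i^Tw),\qquad 1/N\le C\le N. \tag{3.1}$$
An *$\epsilon$-solution* for $y$ is a vector $w$ with $f(y,w)\le\min f(y,\cdot)+\epsilon$. We need one for each of $y_1,\dots,y_K$, where $K\le N^{O(1)}$. An instance is *multiclass* if every sample is positive for exactly one label.

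Let $y_0=-\mathbf 1$ be the fake label, and let $l_H$ denote Hamming distance. We are given a spanning tree $\mathcal T$ on $y_0,\dots,y_K$. Each edge $e$ lists the $h_e$ samples on which its endpoints differ, and $W=\sum_e h_e$. The star centered at $y_0$ is always available. Its weight is $N\overline L$, where $\overline L$ is the average number of labels per sample.

**Assumptions.** Fix $q\ge2$. Each result says which of the following it uses.

- **(A1)** The loss $l$ is convex, nonincreasing, nonnegative and 1-Lipschitz, and its right derivative at $0$ is negative.
- **(A2)** For large $z$, $l$ is twice differentiable, and $l''(z)=O(z^{-q})$ as $z\to+\infty$.
- **(A3)** The loss is smooth, and there are positive constants $c_0,c_2,c_3,\dots$ such that for all $z$ and all $j\ge2$,
$$l''(z)\ge c_0(1+|z|)^{-q},\qquad |l^{(j)}(z)|\le c_j(1+|z|)^{1-j}.$$

A loss has *tail index $q$* if it satisfies all three. For each $q>2$, an example is $l_q(z)=\mathbb E\max\{\xi-z,0\}$, where $\xi$ has density proportional to $(1+\xi^2)^{-q/2}$. This is the logistic loss with the logistic distribution replaced by a scaled Student distribution, and $l_3$ is the Matsushita loss [13]. Any proper mixture of $l_q$ with the logistic loss also has tail index $q$. Throughout,
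$$\Lambda=(CN)^{1-1/q}.$$

We count arithmetic operations, comparisons, roots and evaluations of derivatives of $l$ at unit cost. We assume that $N$ exceeds a suitable constant, and $\tilde O$ hides powers of $\log N$.

**3.2 Key Observations** Lemma 3.1 of [1] bounds how much the objective changes when some labels are flipped. We need instead to bound how many *margins* change by a noticeable fraction of their size. Write $H(t)=\min\{t^2,|t|\}$.

LEMMA 3.1. *Assume (A1) and (A3). Let $0<\theta\le1/4$, $r\ge1$ and $\|\nabla f(y,\hat w)\|\le C$. Define*
$$\sigma_i=1+|x_i^T\hat w|,\qquad a_i=\frac{x_i}{\theta\sigma_i},\qquad \rho=3Cr,\qquad \tau=\frac{(2\rho/\theta)^q}{c_0C}. \tag{3.2}$$
*If $l_H(y,y')\le r$ and $\hat w+u$ minimizes $f(y',\cdot)$, then*
$$\|u\|\le\rho\qquad\text{and}\qquad\sum_{i:\ \theta\sigma_i<\rho}H(a_i^Tu)\le\tau .$$

So for each $y'$, at most $\tau$ scores $x_i^Tw$ move by more than $\theta\sigma_i$. The next lemma finds one small set that contains these samples for every $y'$ at once.

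LEMMA 3.2. *Given $a_1,\dots,a_n\in\mathbb R^D$ and $\rho,\tau>0$, one can compute a set $S$ with $|S|\le8D\tau$ and a matrix $0\prec M\preceq(\tau/\rho^2)I+\sum_ia_ia_i^T$ such that:*

1. *if $\|u\|\le\rho$ and $\sum_iH(a_i^Tu)\le\tau$, then $u^TMu\le4\tau$;*
2. *$(a_i^Tu)^2\le u^TMu/(4\tau)$ for every $u$ and every $i\notin S$.*

*The time is $O\big((n+D)D^2\log\log(4+2\rho\max_i\|a_i\|)\big)$.*

Samples outside $S$ can be *frozen*: we replace their gradient terms by Taylor polynomials and add these into a single polynomial. The result is accurate only in a region around the solutions, so we need a solver that uses it only there. Note that $f(y,\cdot)$ is 1-strongly convex and that its gradient is $L$-Lipschitz with $L=1+c_2CN$.

LEMMA 3.3. *Assume (A1) and (A3). Let $Q$ be an intersection of $O(\log N)$ ellipsoids that contains a ball of radius $N^{-O(1)}$ around the minimizer of $f(y,\cdot)$. Suppose that $\|g(w)-\nabla f(y,w)\|\le\eta$ on $Q$, where $\eta\ge N^{-O(1)}$. Then $O(D^2\log N)$ evaluations of $g$ and $\tilde O(D^{O(1)})$ further time suffice to find $\hat w$ with $\|\nabla f(y,\hat w)\|\le4L\eta$.*

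**3.3 OVA-Path: Training along Single Flips** We first consider a sequence $y^{(0)},\dots,y^{(T-1)}$ in which consecutive vectors differ in at most one sample. Here $T\le N^{O(1)}$ is a power of two. Fix constants $c>0$ and $0<\delta<1$, and set
$$\theta=\tfrac14N^{-\delta/2},\qquad p=\lceil2(c+6)/\delta\rceil,\qquad\eta=\frac{N^{-c-1}}{4L}.$$
Let $G_i^{(t)}(w)=C\,y^{(t)}_i\,l'(y^{(t)}_ix_i^Tw)\,x_i$ be the gradient term of sample $i$ at step $t$.

Algorithm 1 keeps a set $A$ of active samples, a polynomial map $P$ that represents the frozen samples, and a region $Q$ on which $P$ is accurate. The first call has $I=[0,T)$, $A=[N]$, $P=0$ and $Q=\mathbb R^D$.

> **Algorithm 1** OVA-Path$(I=[s,s+r),A,P,Q)$
>
> 1. Compute $\hat w$ by Lemma 3.3, using $Q$ and $g(w)=w+P(w)+\sum_{i\in A}G^{(s)}_i(w)$.
> 2. If $r=1$, output $\hat w$ for $y^{(s)}$ and return.
> 3. With the quantities in (3.2), apply Lemma 3.2 to $\{a_i: i\in A,\ \theta\sigma_i<\rho\}$ to get $S$ and $M$.
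> 4. Set $A'=S\cup\{i: y_i^{(t)}\text{ is not constant over }t\in I\}$.
> 5. Set $P'=P+\sum_{i\in A\setminus A'}P_i$, where $P_i$ is the Taylor polynomial of $G_i^{(s)}$ at $\hat w$ of degree $p-1$.
> 6. Set $Q'=Q\cap\{\hat w+u:\ \|u\|\le2\rho,\ u^TMu\le16\tau\}$.
> 7. Call OVA-Path on both halves of $I$ with $(A',P',Q')$. ◁ parallelizable

THEOREM 3.1. *Assume (A1) and (A3). OVA-Path returns $N^{-c}$-solutions for all $T$ label vectors in time*
$$O\Big(D^{p+O(1)}N^{\delta}\big(N+(T-1)\Lambda\big)\Big).$$

To see where the exponent comes from, take $C=1$. There are $T/r$ intervals of length $r$, and each keeps about $\min\{N,r^q\}$ active samples. The product is largest at $r=N^{1/q}$.

**3.4 OVA-Freeze: From Paths to Trees** A tree reduces to paths. We insert a fake label at every single flip along a short edge, and we start afresh across a long edge.

> **Algorithm 2** OVA-Freeze
>
> 1. Delete every edge of $\mathcal T$ with $h_e\Lambda>N$.
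> 2. Traverse each remaining component depth first, crossing every edge twice and flipping one sample at a time.
> 3. Pad each sequence to a power of two by repeating its last vector, and run OVA-Path on it. ◁ parallelizable

THEOREM 3.2. *Assume (A1) and (A3). For all constants $c>0$ and $0<\delta<1$, OVA-Freeze deterministically computes $N^{-c}$-solutions for all $K$ labels in time*
$$O\Big(D^{O(1)}N^{\delta}\Big(N+K+\sum_{e\in\mathcal T}\min\{N,\,h_e\Lambda\}\Big)\Big).$$
*The exponent of $D$ is $O((1+c)/\delta)$.*

REMARK 1. *The sum is at most $W\Lambda$. For $C=1$, $D=N^{o(1)}$, $\overline L=O(1)$ and $K=\Theta(N)$, the star already reduces the bound $NK$ by a factor of nearly $N^{1/q}$. A better tree can save as much when labels are dense. For $N$ nested labels, with $y_{k,i}=+1$ exactly when $i\le k$, the star has weight $\Theta(N^2)$ and the path has weight $N$.*

The cost of an edge is nondecreasing in $h_e$, so the minimum spanning tree of [1] also minimizes our bound. The time needed to construct the tree is not included in Theorem 3.2.

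**3.5 Parallelization** The two recursive calls of OVA-Path are independent. Every chain of dependent solves therefore has length $O(\log N)$, whatever the height of $\mathcal T$. A sequential run stores only $O(\log N)$ triples $(A,P,Q)$. No output classifier is used again, so each can be compressed as soon as it is produced.

## 4 Lower Bounds

In Orthogonal Vectors (OV), we are given two sets of $\bar N$ vectors in $\{0,1\}^d$ and must decide whether some pair, one from each set, is orthogonal. SETH implies that for every $\delta'>0$ there is a $c'$ such that OV with $d=\lceil c'\log\bar N\rceil$ cannot be solved in time $O(\bar N^{2-\delta'})$ [14]. We use only this consequence, and assume it for randomized algorithms in our cost model.

THEOREM 4.1. *Assume SETH, (A1) and (A2). There is an $\epsilon_0>0$, depending only on $l$, with the following property. Fix $\nu,\delta>0$ and $0\le\gamma<1/(q-1)$, and let $C=\lceil N^\gamma\rceil$. For some constant $c$, no algorithm running in time $O(N^{1+\nu-\delta})$ finds $\epsilon_0C^2$-solutions for all labels, with probability $2/3$, on all instances in which $D\le c\log N$, $K\le N^\nu$, and*

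*(i) every label has at most $N/\Lambda$ positives.*

*If $\nu\le(1+\gamma)(1-1/q)$, the same holds with (i) replaced by*

*(ii) the instance is multiclass.*

The condition $\gamma<1/(q-1)$ says that $\Lambda$ is polynomially smaller than $N$.

REMARK 2. *In case (i) the star satisfies $W\Lambda\le N^{1+\nu}$. Taking $\nu$ large rules out time $D^{O(1)}(N^{k}+W\Lambda N^{-\delta})$ for all constants $k,\delta>0$. Thus the cost $\Lambda$ in Theorem 3.2 is optimal even after any polynomial amount of preprocessing.*

A multiclass star has weight $N$, so the sum in Theorem 3.2 is at most $N\min\{K,\Lambda\}$. Case (ii) gives the matching lower bound.

COROLLARY 4.1. *Let $l$ have tail index $q$, and let $C=1$, $D=N^{o(1)}$, $0<\nu\le1$ and $e^*=1+\min\{\nu,1-1/q\}$. For every $\delta>0$, multiclass instances with at most $N^\nu$ classes can be solved to any fixed inverse-polynomial accuracy in time $O(N^{e^*+\delta})$. Under SETH, they cannot be solved to the constant accuracy $\epsilon_0$ in time $O(N^{e^*-\delta})$.*

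Training each class separately is therefore essentially optimal up to $N^{1-1/q}$ classes. Further classes do not increase the exponent.

REMARK 3. *Every loss that satisfies (A1) and has an eventually nonincreasing second derivative satisfies (A2) with $q=2$. Indeed, for large $z$, Taylor's theorem at $z$ gives $l(0)\ge l(z/2)\ge l''(z)z^2/8$. For $C=1$, no such loss has a multiclass exponent below $3/2$, and the losses $l_q$ approach this value as $q\downarrow2$. The logistic and hinge losses satisfy (A2) for every $q$, so their exponent is $2$.*

**4.1 The Hard Instance** Fix $0<\mu\le1/8$ and $d=\Theta(\log N)$. By (A1), there are constants $z_1,\beta\in(0,1]$ such that every subgradient of $l$ at every $z\le z_1$ is at most $-\beta$. Set
$$m=\lceil N^{1-\mu}\rceil,\quad n=\Big\lfloor\frac{N}{(d+1)\Lambda}\Big\rfloor,\quad R=Cn,\quad\zeta=\frac{z_1}{4R},\quad N_0=\Big\lceil\frac{(d+5)R}{C\beta\zeta}\Big\rceil .$$
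Given $U\subseteq\{0,1\}^d$ with $|U|\le m$, we place four kinds of samples in $\mathbb R\times\mathbb R^{d+1}\times\mathbb R$.

- **Ballast:** $N_0$ copies of $(\zeta,0,0)$.
- **Pool:** at most $m$ samples, each equal to $\frac12(1,e_j,0)$ for some *type* $j\in[d+1]$.
- **Probes:** $x_a=\big(0,\ (-2a,1)/(5d),\ \frac12\big)$ for each $a\in U$.
- **Padding:** zero vectors, up to a total of $N$ samples.

For $b\in\{0,1\}^d$, let $\tilde b=(b,1)$. A *$b$-label* has as its positives exactly $n$ pool samples of each type in the support of $\tilde b$, and no other samples.

The ballast keeps these positives misclassified, so they pull the classifier a distance of order $R$ along each coordinate of $\tilde b$. A probe is then misclassified if it is orthogonal to $b$, and this is recorded in the last coordinate of the classifier. Because the loss has a tail, the other probes also contribute to that coordinate, possibly much more. We estimate their contribution by sampling and subtract it.

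LEMMA 4.1. *Let $l$ and $C$ be as in Theorem 4.1, and let $\epsilon_0=\beta^2/1800$. Given an $\epsilon_0C^2$-solution for a $b$-label, one can decide whether some $a\in U$ is orthogonal to $b$ in time $\tilde O(N^{1-2\mu})$, with error probability at most $1/N$.*

## 5 Conclusion

For losses of tail index $q$, the weight of a Hamming tree controls the running time of OVA training, at a cost of $(CN)^{1-1/q}$ per unit. Under SETH, this cost is optimal whenever $C\ge1$ and it is polynomially smaller than a pass over the data.

These results determine exponents in $N$. The polynomial in $D$ has high degree, and we make no claim of practical speed. We have not proved optimality for polynomially small $C$. Like the analysis in [1], ours assumes a Lipschitz loss and so does not cover the squared hinge.

## Supplementary Material

We use the following standard facts. If $F$ is 1-strongly convex with minimizer $w^*$, and $g$ is a subgradient of $F$ at $w$, then
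$$\|w-w^*\|\le\|g\|,\qquad\tfrac12\|w-w^*\|^2\le F(w)-F(w^*)\le\tfrac12\|g\|^2. \tag{S.1}$$

### S.1 Proof of Lemma 3.1

One flip changes the gradient by at most $2C$. Hence $\|\nabla f(y',\hat w)\|\le C+2Cr\le\rho$. Put $z_i=y_i'x_i^T\hat w$ and $v_i=y_i'x_i^Tu$. Since $\nabla f(y',\hat w+u)=0$,
$$\|u\|^2+C\sum_i\big(l'(z_i+v_i)-l'(z_i)\big)v_i=-\nabla f(y',\hat w)^Tu\le\rho\|u\|.$$
Every summand is nonnegative. Thus $\|u\|\le\rho$, and the sum is at most $\rho^2/C$.

For $|t|\le\theta\sigma_i$ we have $1+|z_i+t|\le2\sigma_i$, so $l''(z_i+t)\ge c_0(2\sigma_i)^{-q}$. The $i$-th summand is therefore at least
$$c_0(2\sigma_i)^{-q}\,|v_i|\min\{|v_i|,\theta\sigma_i\}=c_02^{-q}\theta^2\sigma_i^{2-q}H(a_i^Tu).$$
If $\sigma_i<\rho/\theta$, then because $q\ge2$ this is at least $c_02^{-q}\theta^q\rho^{2-q}H(a_i^Tu)$. Summing over these $i$ and comparing with $\rho^2/C$ proves the claim. ∎

### S.2 Proof of Lemma 3.2

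For $\omega\in(0,1]^n$, define
$$M(\omega)=\frac{\tau}{\rho^2}I+\sum_i\omega_ia_ia_i^T,\qquad s_i(\omega)=\sqrt{4\tau\,a_i^TM(\omega)^{-1}a_i},\qquad\Phi(\omega)_i=\frac1{\max\{1,s_i(\omega)\}}.$$
Use the distance $\max_i|\ln(\omega_i/\omega_i')|$. If two weight vectors are at distance $\lambda$, their matrices agree within a factor $e^{\lambda}$ in the semidefinite order. Their values $s_i$ then agree within a factor $e^{\lambda/2}$. So $\Phi$ contracts distances by a factor of two.

Since $s_i\le2\rho\|a_i\|$, the distance from $\mathbf 1$ to $\Phi(\mathbf 1)$ is at most $\ln\max\{1,2\rho\max_i\|a_i\|\}$. Iterating $\Phi$ from $\mathbf 1$ gives, within the stated time, a vector $\omega$ with $\omega_i\ge\Phi(\omega)_i/2$ for all $i$. Take $M=M(\omega)$ and $S=\{i:s_i>1\}$, where $s_i=s_i(\omega)$.

Property 2 is the Cauchy–Schwarz inequality. For $i\in S$,
$$\omega_i\,a_i^TM^{-1}a_i\ge\frac1{2s_i}\cdot\frac{s_i^2}{4\tau}\ge\frac1{8\tau}.$$
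The left sides sum to at most $\operatorname{tr}(M^{-1}M)=D$, so $|S|\le8D\tau$.

Suppose that $u$ violates property 1. Scale it down until $u^TMu=4\tau$, which preserves both hypotheses. Then $|a_i^Tu|\le s_i$, so
$$H(a_i^Tu)=\frac{(a_i^Tu)^2}{\max\{1,|a_i^Tu|\}}\ge\Phi(\omega)_i\,(a_i^Tu)^2 .$$
We may run the iteration until the distance between $\omega$ and $\Phi(\omega)$ is at most $\ln2$, so that also $\Phi(\omega)_i\ge\omega_i/2$. It follows that $u^TMu\le\tau+2\tau<4\tau$, a contradiction. ∎

### S.3 Proof of Lemma 3.3

Let $w^*$ be the minimizer. Optimality gives $\|w^*\|\le CN$. Choose a ball $B\subseteq Q$ centered at $w^*$ whose radius $\kappa$ satisfies $N^{-O(1)}\le\kappa\le\min\{1,\eta/(2L)\}$.

Run the central-cut ellipsoid method from the ball of radius $CN+1$ about the origin. Each update takes $O(D^2)$ operations and multiplies the volume by at most $e^{-1/(2D+2)}$ [15]. At the current center $v$, proceed as follows.

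- If $v\notin Q$, cut with a hyperplane obtained from a violated ellipsoid constraint. This keeps $Q$, and hence $B$.
- If $v\in Q$ and $\|g(v)\|\le3L\eta$, return $v$. Its gradient has norm at most $4L\eta$.
- Otherwise keep the halfspace $\{w:g(v)^T(v-w)\ge0\}$.

In the last case $\|\nabla f(y,v)\|>2L\eta$, so $\Delta=\|v-w^*\|>2\eta$. For $w\in B$, strong convexity gives
$$g(v)^T(v-w)\ge\Delta^2-\eta\Delta-(L\Delta+\eta)\kappa\ge\eta\Delta-2L\Delta\kappa\ge0 .$$
Thus $B$ is never cut. Comparing volumes shows that the method returns within $O(D^2\log N)$ steps. ∎

### S.4 Proof of Theorem 3.1

**Correctness.** Let $w^{(t)}$ minimize $f(y^{(t)},\cdot)$. In every call, $\rho$ and $\tau$ are at least $N^{-O(1)}$, and $\|M\|\le\tau/\rho^2+N/\theta^2$. So there is a single $\kappa_0\ge N^{-O(1)}$ with $\kappa_0\le\rho$ and $\kappa_0^2\|M\|\le4\tau$ in all calls.

We claim that every call satisfies the following.

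(a) Each sample whose label varies over $I$ belongs to $A$.

(b) For each $t\in I$, $Q$ contains the ball of radius $\kappa_0$ around $w^{(t)}$.

(c) For $t\in I$ and $w\in Q$, $\ \|P(w)-\sum_{i\notin A}G_i^{(t)}(w)\|\le(N-|A|)\,\eta/N$.

These hold for the first call. Suppose they hold for a given call. Lemma 3.3 then yields $\|\nabla f(y^{(s)},\hat w)\|\le N^{-c-1}\le C$. By (S.1), $\hat w$ is an $N^{-c}$-solution. We now check the claim for the recursive calls.

Step 4 ensures (a), and (a) for the current call gives $A'\subseteq A$.

For (b), let $t\in I$ and $u=w^{(t)}-\hat w$. Since $l_H(y^{(s)},y^{(t)})\le r$, Lemmas 3.1 and 3.2 give $\|u\|\le\rho$ and $\sqrt{u^TMu}\le2\sqrt\tau$. After a perturbation of norm at most $\kappa_0$, these quantities are at most $2\rho$ and $4\sqrt\tau$. So the ball lies in $Q'$.

For (c), let $i\in A\setminus A'$ and $\hat w+u\in Q'$. We have
$$|x_i^Tu|\le2\theta\sigma_i .$$
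If $\theta\sigma_i\ge\rho$, this follows from $\|u\|\le2\rho$. Otherwise it follows from $i\notin S$ and property 2 of Lemma 3.2. Since $\theta\le1/4$, the margin $z$ of sample $i$ satisfies $1+|z|\ge\sigma_i/2$ along the segment from $\hat w$ to $\hat w+u$. By Taylor's theorem and (A3),
$$\|P_i(\hat w+u)-G_i^{(s)}(\hat w+u)\|\le Cc_{p+1}(\sigma_i/2)^{-p}(2\theta\sigma_i)^p=Cc_{p+1}(4\theta)^p\le c_{p+1}N^{-c-5}.$$
This is at most $\eta/N$, because $\eta=\Omega(N^{-c-3})$. The label of sample $i$ is constant over $I$, so $G_i^{(t)}=G_i^{(s)}$ for $t\in I$. This proves (c).

**Running time.** We store $P$ by its $O(D^p)$ coefficients, and $A$ together with its labels at the start of $I$. A call then takes time $\tilde O\big((|A|+r)D^{p+O(1)}\big)$, excluding recursion.

A call of length $r$ other than the first receives its active set from a call of length $2r$. Using $\min\{N,X\}\le N^{1-1/q}X^{1/q}$, we get
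$$|A|\le2r+\min\Big\{N,\ \frac{8D\,(12Cr/\theta)^q}{c_0C}\Big\}=O\big(D^{1/q}\Lambda r/\theta\big).$$
There are $T/r$ calls of length $r$, so their active sets have total size $O(D^{1/q}T\Lambda/\theta)$. There are $O(\log N)$ lengths, and the first call has $|A|=N$. If $T=1$, it is the only call. The bound follows from $1/\theta=4N^{\delta/2}$. ∎

### S.5 Proof of Theorem 3.2

A component of weight $W'$ gives a sequence of $2W'+1$ label vectors, which includes all its labels. After padding, $T-1=O(W')$. Apart from the factor $D^{p+O(1)}N^\delta$, Theorem 3.1 charges $O(N+W'\Lambda)$ for this component.

The number of components is one more than the number of deleted edges. So the charges sum to $O(N+\sum_e\min\{N,h_e\Lambda\})$.

One traversal of $\mathcal T$ produces all starting vectors and lists of flips, in time $O(K+W)$ plus $O(N)$ per component. This is within the bound, since $h_e\le\min\{N,h_e\Lambda\}$. ∎

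### S.6 Proof of Lemma 4.1

**Parameters.** Since $\gamma<1/(q-1)$, $n$ grows polynomially in $N$, and $R=\Theta((CN)^{1/q}/d)$. As $q\ge2$, we have $N_0=O(dR^2/C)=O(N/d)$. So the ballast, pool and probes number fewer than $N$, and all samples have norm at most one.

Put $Z=\beta R/(20d)$. Using $\Lambda\ge\sqrt N$ for the second estimate,
$$CmZ^{-q}=\tilde O(N^{-\mu}),\qquad mZ^{2-2q}=\tilde O(N^{-\mu}),\qquad C=o(Z). \tag{S.2}$$
By (A1), $l'(z)\to0$ as $z\to\infty$, so integrating (A2) gives $|l'(z)|=O(z^{1-q})$. Define $\phi(z)=|l'(\max\{z,Z\})|$. This function is $O(Z^{-q})$-Lipschitz, and its maximum is $\bar\phi=O(Z^{1-q})$. By (S.2),
$$Cm\bar\phi=o(Z). \tag{S.3}$$

For any set of samples, the minimizer of the corresponding objective satisfies $w=C\sum_i\alpha_iy_ix_i$. Here $\alpha_i\in[0,1]$, and $-\alpha_i$ is a subgradient of $l$ at the margin of sample $i$.

**Step 1: ballast and positives.** Let $w^\circ$ minimize the objective that contains only the regularizer, the ballast and the positives. By uniqueness and symmetry, $w^\circ=(-s,\lambda\tilde b,0)$. Let $\bar\alpha_0$ and $\bar\alpha_1$ be the average multipliers of the ballast and of the positives. Then
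$$s=CN_0\zeta\bar\alpha_0-\tfrac12\|\tilde b\|_1R\bar\alpha_1,\qquad\lambda=\tfrac12R\bar\alpha_1 .$$
If $s\le4R$, the ballast has margin $\zeta s\le z_1$, so $\bar\alpha_0\ge\beta$. This gives $s\ge(d+5)R-(d+1)R/2>4R$, a contradiction. Hence $s>4R$.

The positives therefore have margin $(\lambda-s)/2<0$, and so $\beta R/2\le\lambda\le R/2$. At $w^\circ$, every negative pool sample has margin at least $(s-\lambda)/2\ge R$. Probe $a$ has margin
$$\frac{\lambda(2a^Tb-1)}{5d}\quad\begin{cases}\ge2Z&\text{if }a^Tb\ge1,\\ \le-2Z&\text{if }a^Tb=0.\end{cases} \tag{S.4}$$

**Step 2: the remaining samples.** Add the negative pool samples, and call the resulting objective $F'$. It has a subgradient at $w^\circ$ of norm at most $Cm\bar\phi$. By (S.1) and (S.3), its minimizer is within $o(Z)$ of $w^\circ$.

Let $w^*$ minimize the full objective, with probe multipliers $\alpha_a$. Then $F'$ has a subgradient at $w^*$ of norm at most $C\sum_a\alpha_a$. Hence
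$$\|w^*-w^\circ\|\le C\sum_a\alpha_a+o(Z). \tag{S.5}$$

**Step 3: the test.** Let $w_D$ denote the last coordinate of $w$, and define
$$\Gamma(w)=-\frac{2w_D}{C}-\sum_{a\in U}\phi(-x_a^Tw).$$
Only probes use the last coordinate, so $w_D^*=-\frac C2\sum_a\alpha_a$. Therefore
$$\Gamma(w^*)=\sum_{a\in U}\big(\alpha_a-\phi(-x_a^Tw^*)\big).$$
By convexity every term is nonnegative. A term vanishes when its probe has margin at least $Z$.

Suppose that no $a$ is orthogonal to $b$. By (S.4), the full objective has a subgradient at $w^\circ$ of norm at most $2Cm\bar\phi=o(Z)$. So $\|w^*-w^\circ\|=o(Z)$, all probes have margin at least $Z$ at $w^*$, and $\Gamma(w^*)=0$.

Suppose that some $a$ is orthogonal to $b$. We claim that $\Gamma(w^*)\ge\beta/2$. If not, then $\sum_a\alpha_a\le1+m\bar\phi$. By (S.2), (S.3) and (S.5), $\|w^*-w^\circ\|=o(Z)$. By (S.4), the orthogonal probe then has negative margin at $w^*$. Its term alone is at least $\beta-\bar\phi>\beta/2$, a contradiction.

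**Step 4: evaluating the test.** By (S.2), $\Gamma$ is Lipschitz with constant $2/C+O(mZ^{-q})\le3/C$. By (S.1), the given solution $\hat w$ satisfies $\|\hat w-w^*\|\le C\sqrt{2\epsilon_0}=C\beta/30$. Thus $|\Gamma(\hat w)-\Gamma(w^*)|\le\beta/10$.

Estimate the sum in $\Gamma(\hat w)$ by sampling probes uniformly. By Hoeffding's inequality and (S.2),
$$O\big((1+m^2\bar\phi^{\,2})\log N\big)=\tilde O(N^{1-2\mu})$$
samples give error at most $\beta/10$ with probability at least $1-1/N$. The estimate of $\Gamma$ is then at most $\beta/5$ in the first case of Step 3, and at least $3\beta/10$ in the second. Comparing it with $\beta/4$ decides between them. ∎

### S.7 Proof of Theorem 4.1

Let $\mu=\frac14\min\{\delta,\nu,\frac12\}$. Choose $c'$ so that OV with $d=\lceil c'\log\bar N\rceil$ cannot be solved in time $O(\bar N^{2-\mu/(2+2\nu)})$. Set
$$N=\lceil\bar N^{1/(1+\nu)}\rceil,\qquad K'=\lfloor N^{\nu-\mu}\rfloor,$$
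and choose $c$ so that $D=d+3\le c\log N$. Suppose that a training algorithm as in the theorem exists.

Split the first OV set into groups $U$ of size at most $m$, and the second into groups $V$ of size at most $K'$. There are $O(\bar N^2/N^{1+\nu-2\mu})$ pairs of groups. For each pair, build the instance of Section 4.1 with one $b$-label for each $b\in V$. Every such label has at most $(d+1)n\le N/\Lambda$ positives.

- In case (i), the labels share a pool with $n$ samples of each type. Its size is at most $N/\Lambda\le\sqrt N\le m$.
- In case (ii), each label has its own pool samples. Since $\Lambda\ge N^\nu$, the pool has size at most $K'N/\Lambda\le m$. All other samples form one further class, and $K'+1\le N^\nu$.

Building the instance takes time $\tilde O(N+K'N/\Lambda)$. Training takes $O(N^{1+\nu-\delta})$. Applying Lemma 4.1 to every $b\in V$ takes $\tilde O(K'N^{1-2\mu})$. Each of these is $\tilde O(N^{1+\nu-3\mu})$.

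Repeat the training and the test $O(\log N)$ times, and take the majority answer for each $b$. With high probability, all answers for all pairs of groups are correct. This solves OV in time
$$\tilde O(\bar N^2N^{-\mu})=\tilde O\big(\bar N^{2-\mu/(1+\nu)}\big),$$
which contradicts the choice of $c'$. ∎
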